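# Short Proofs of Gumussoy's Inner/Outer Factorization and FIR Decomposition for SISO Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

## Summary

Gumussoy gave explicit coprime inner/outer factors for a proper, causal time-delay plant whose denominator has finitely many unstable roots and whose numerator, or its conjugate, has the same property. The root chains must stay away from the imaginary axis, and the plant must have no pole on it. We derive this factorization from one compactness argument and the maximum principle. The proof is the same for retarded and neutral plants, for both kinds of numerator, and for arbitrary real delays. We also reprove his result that completely cancelled unstable poles produce a finite impulse response (FIR) filter. The tail of the impulse response vanishes because its Laplace transform is strictly proper, rational and entire. The FIR structure of optimal $\mathcal H^\infty$ controllers given by the Toker–Özbay formula follows.

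**Key words:** time-delay systems; inner/outer factorization; $\mathcal H^\infty$ control; finite impulse response

## 1. Introduction

An $\mathcal H^\infty$ design for a single-input-single-output (SISO) plant with delays raises two questions that are routine for rational plants. One is how to split the plant into all-pass and minimum-phase parts. The other is how to remove unstable pole-zero cancellations from the controller. Earlier work treats three classes of plants.

1. *Rational plants with an input or output delay.* Meinsma and Zwart [4] found an FIR block in the controller. Mirkin [5] describes such blocks by truncating impulse responses.
2. *Infinite dimensional plants given in factorized form.* Foias, Özbay and Tannenbaum [2] and Toker and Özbay [3] express the optimal controller through the inner and outer factors.
3. *Ratios of quasi-polynomials.* Gumussoy [1], continuing his work with Özbay [6], gives the factors explicitly [1, Proposition 1] and converts the cancellations into FIR filters [1, Proposition 2].

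This paper gives simpler proofs of these two main results of [1].

The treatment in [1] analyses the root chains of retarded and neutral quasi-polynomials and then factorizes two kinds of numerator separately. It infers that the factors are inner or outer from the location of their zeros and poles. That inference also needs an estimate at infinity: $1/(s+1+se^{-s})$ has no unstable poles but is unbounded in the right half plane [9], and $e^{-s}$ has no zeros but is not outer. Here a single lemma supplies the estimate and replaces the analysis of root chains.

The FIR proofs in [1, 6] calculate residues and are written out for simple zeros, and [1] also invokes the Paley–Wiener theorem. Our proof uses neither tool and treats all multiplicities at once.

The factorization formulas are those of [1, 6], and the ingredients of our proofs have classical precedents. Lower bounds for exponential polynomials away from their roots appear in [10, Chapter 12]. A related bound for delay systems is derived in [12] from the zeros of the difference part. Passing to limits of translates is a standard device for almost periodic functions [11, Chapter VI]. The link between entire transfer functions and finite impulse responses is known for commensurate delays [7, 8], and our splitting of the impulse response is the truncation of [5]. The contribution is a short and complete route through these ideas.

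Section 2 fixes the setting. Sections 3 and 4 prove the factorization and the FIR structure. Section 5 gives two examples, and Section 6 concludes.

### Notations

- $j$: the imaginary unit; $z^*$: the complex conjugate of $z$.
- $\mathbb C_+$, $\mathbb C_+^o$: the closed and open right half planes.
- $\mathcal H^\infty$, $\mathcal H^2$: the Hardy spaces of $\mathbb C_+^o$.
- $a(\omega)\asymp b(\omega)$: the ratio $a/b$ lies between two positive constants for large $|\omega|$.

## 2. Definitions and assumptions

**Definition 1.** A function $m\in\mathcal H^\infty$ is *inner* if $|m|\le1$ on $\mathbb C_+^o$ and $|m(j\omega)|=1$ almost everywhere. A function $N\in\mathcal H^\infty$ is *outer* if $N\mathcal H^2$ is dense in $\mathcal H^2$.

**Definition 2.** An *exponential polynomial* is a sum
$$q(s)=\sum_{i=1}^v q_i(s)e^{-h_is},\qquad 0\le h_1<\dots<h_v,$$
with nonzero real polynomials $q_i$ and real delays $h_i$. Its degree is $\deg q=\max_i\deg q_i$. It is a *quasi-polynomial* if $\deg q_1=\deg q$. Its *conjugate* is $\bar q(s)=-q(-s)e^{-h_vs}$.

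The conjugate is an exponential polynomial with smallest delay $0$. It has the same degree as $q$ and the same modulus on the imaginary axis. Its roots are the negatives of those of $q$.

The plant is a ratio $P=q_n/q_d$ of quasi-polynomials. It is proper and causal: $r=\deg q_d-\deg q_n\ge0$, and the smallest delay of $q_n$ is at least that of $q_d$. After cancelling a common exponential, the smallest delay of $q_d$ is $0$ and that of $q_n$ is some $\tau\ge0$. We seek a factorization
$$P=\frac{m_nN_o}{m_d}\tag{1}$$
with $m_n$ inner, $m_d$ rational and inner, and $N_o$ outer. It is *coprime* if $Xm_nN_o+Ym_d=1$ for some $X,Y\in\mathcal H^\infty$.

**Assumption 1.** Neither $q_n$ nor $q_d$ has a sequence of roots $s_k$ with $|s_k|\to\infty$ and $\operatorname{Re}s_k\to0$.

**Assumption 2.** $P$ has no pole on the imaginary axis.

The first is the root chain condition [1, Assumption 2], and it is preserved by conjugation. The second is necessary for (1), since $|P|=|N_o|$ on the axis. It is implicit in [1], where all roots of $q_d$ in $\mathbb C_+$ are taken as zeros of a rational inner function. The assumption of rational delays in [1] is not needed.

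We say that $f$ has *polynomial growth* if $|f(s)|\le|s|^k$ for some $k$ and all large $s\in\mathbb C_+$. We use two textbook facts [13, Sections VII.2 and VI.4].

**Hurwitz's theorem.** If entire functions $\varphi_k$ converge locally uniformly to $\varphi\not\equiv0$ and $\varphi(0)=0$, then for large $k$ they have zeros $z_k$ with $z_k\to0$.

**Maximum principle (Phragmén–Lindelöf).** Let $f$ be meromorphic in $\mathbb C$, with polynomial growth and no pole in $\mathbb C_+^o$. If $|f|\le c$ on the imaginary axis, then $|f|\le c$ on $\mathbb C_+$.

## 3. Coprime inner/outer factorization

The key lemma says that, far out in $\mathbb C_+$, the terms of an exponential polynomial cannot nearly cancel unless there is a root nearby.

**Lemma 1.** *Let $q$ be an exponential polynomial that satisfies the root condition of Assumption 1 and has finitely many roots in $\mathbb C_+$. Put $M(s)=\sum_i|q_i(s)e^{-h_is}|$. There is $\delta>0$ such that*
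$$|q(s)|\ge\delta M(s)\qquad\text{for all large }s\in\mathbb C_+.\tag{2}$$
*In particular $|q(j\omega)|\asymp|\omega|^{\deg q}$, and if $h_1=0$ then both $q$ and $1/q$ have polynomial growth.*

*Proof.* If (2) fails, then $q(s_k)/M(s_k)\to0$ for some $s_k\in\mathbb C_+$ with $|s_k|\to\infty$. Along a subsequence, each $q_i(s_k)e^{-h_is_k}/M(s_k)$ has a limit $c_i$, and $\sum_i|c_i|=1$. Since $q_i(s_k+z)/q_i(s_k)\to1$ locally uniformly in $z$,
$$\frac{q(s_k+z)}{M(s_k)}\longrightarrow\sum_i c_ie^{-h_iz}$$
locally uniformly. The limit vanishes at $z=0$. It is not identically zero, because the $h_i$ are distinct.

By Hurwitz's theorem, $q$ has roots $s_k+z_k$ with $z_k\to0$. These roots tend to infinity, so they eventually lie outside $\mathbb C_+$. Then $\operatorname{Re}z_k\le\operatorname{Re}(s_k+z_k)<0$, which contradicts Assumption 1.

The remaining claims follow from $\delta M\le|q|\le M$, since $M(j\omega)=\sum_i|q_i(j\omega)|$, and $|q_1|\le M\le\sum_i|q_i|$ on $\mathbb C_+$ when $h_1=0$. ∎

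For $q$ as in the lemma, define the rational inner function
$$m_q(s)=\prod_z\frac{s-z}{s+z^*},$$
where $z$ runs over the roots of $q$ in $\mathbb C_+^o$ with multiplicity. Then $q/m_q$ has no zeros or poles in $\mathbb C_+^o$, and $m_q(\infty)=1$.

**Proposition 1** (cf. [1, Proposition 1]). *Let $P$ satisfy Assumptions 1 and 2, and let $q_d$ have finitely many roots in $\mathbb C_+$. Suppose that one of the following holds, and define $g$ accordingly.*

- *$C_1$: $q_n$ has finitely many roots in $\mathbb C_+$. Put $g=e^{\tau s}q_n$.*
- *$C_2$: $\bar q_n$ has finitely many roots in $\mathbb C_+$. Put $g=\bar q_n$.*

*Then $P$ has the factorization (1) with*
$$m_n=m_g\,\frac{q_n}{g},\qquad m_d=m_{q_d},\qquad N_o=\frac{g}{m_g}\,\frac{m_{q_d}}{q_d}.\tag{3}$$
*It is coprime if $q_n$ and $q_d$ have no common root in $\mathbb C_+^o$. Otherwise it becomes coprime when the common factors $(s-z)/(s+z^*)$ are cancelled from $m_n$ and $m_d$.*

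*Proof.* The identity (1) is immediate. In both cases $g$ has smallest delay $0$, and $|g|=|q_n|$ on the axis. Apply Lemma 1 to $g$ and $q_d$. The functions $m_n$, $N_o$ and $1/N_o$ then have polynomial growth, and by construction they have no poles in $\mathbb C_+^o$. On the axis,
$$|m_n(j\omega)|=1,\qquad |N_o(j\omega)|=|P(j\omega)|\asymp|\omega|^{-r}.\tag{4}$$
By Assumption 2 and the maximum principle, $m_n$ is inner and $N_o\in\mathcal H^\infty$.

To see that $N_o$ is outer, list its zeros $j\omega_1,\dots,j\omega_l$ on the axis with multiplicity. They are roots of $g$, so the list is finite. For $\eta>0$ put
$$K_\eta(s)=\frac1{(1+\eta s)^r}\prod_{k=1}^l\frac{s-j\omega_k}{s-j\omega_k+\eta}.$$
By (4), $K_\eta/N_o$ is bounded on the axis, so the maximum principle puts it in $\mathcal H^\infty$. Hence $K_\eta f\in N_o\mathcal H^2$ for every $f\in\mathcal H^2$. On the axis, $|K_\eta|\le1$ and $K_\eta\to1$ almost everywhere as $\eta\to0$. Dominated convergence gives $K_\eta f\to f$ in $\mathcal H^2$, so $N_o\mathcal H^2$ is dense.

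Finally, the zeros of $m_n$ and $m_d$ in $\mathbb C_+^o$ are those of $q_n$ and $q_d$. Cancel any common factors; both functions remain inner by the maximum principle. Choose a polynomial $X$ in $1/(s+1)$ that interpolates $1/(m_nN_o)$ at the finitely many zeros of $m_d$, with multiplicity. Then $Y=(1-Xm_nN_o)/m_d$ belongs to $\mathcal H^\infty$. ∎

**Remark 1.** In case $C_2$, (3) is formula (9) of [1]. In case $C_1$ it gives $m_n=e^{-\tau s}m_{q_n}$. The delay must go into the inner factor. It is omitted in that formula of [1], but appears in the appendix there and in [6].

**Remark 2.** Without Assumption 2, the same proof shows that $m_n$ is inner, and that $N_o$ becomes outer after multiplication by one factor $(s-j\omega)/(s+1)$ for each pole $j\omega$ of $P$ on the axis, counted with multiplicity.

Lemma 1 also yields the tests for $C_1$ and $C_2$ that [1] obtains from root chains. Suppose that $h_i-h_1=k_i/N$ with integers $k_i$ and $N>0$. The *asymptotic polynomial* of a quasi-polynomial $q$ is $p(z)=\sum_ip_iz^{k_i}$, where $p_i=\lim_{s\to\infty}q_i(s)/q_1(s)$. The retarded case is $p=1$.

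**Corollary 1.** *Let $q$ be a quasi-polynomial with such delays that satisfies the root condition of Assumption 1.*

*(a) $q$ has finitely many roots in $\mathbb C_+$ if and only if $p$ has no root in $|z|\le1$.*

*(b) $\bar q$ has finitely many roots in $\mathbb C_+$ if and only if $p_v\ne0$ and $p$ has no root in $|z|\ge1$.*

*Proof.* We may take $h_1=0$. Then $q(s)/q_1(s)-p(e^{-s/N})\to0$ as $s\to\infty$ in $\mathbb C_+$, which gives sufficiency in (a). Conversely, (2) gives $|q/q_1|\ge\delta$ for large $s\in\mathbb C_+$. Evaluating at $s+2\pi jNk$ and letting the integer $k$ tend to infinity, we get $|p(e^{-s/N})|\ge\delta$ on $\mathbb C_+$. Since $p(0)=1$, this proves (a).

If $\bar q$ has finitely many roots in $\mathbb C_+$, then $m_{\bar q}\,q/\bar q$ is inner, as in Proposition 1. For real $s\to+\infty$ its modulus is asymptotic to $|q_1(s)/q_v(-s)|$, so $p_v\neq0$. Whenever $p_v\ne0$, the conjugate is a quasi-polynomial with asymptotic polynomial $z^{k_v}p(1/z)/p_v$. Thus (b) follows from (a). ∎

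The condition $p_v\ne0$ is not stated in [1, Corollary 1]. The example $q=s+2se^{-s}+e^{-2s}$, for which $p=1+2z$ and $p_v=0$, shows that it is needed.

## 4. FIR structure of optimal H-infinity controllers

For a plant (1), and under their hypotheses on the weights, [2, 3] give the optimal mixed sensitivity controller in the form
$$C=\frac{m_dR_1N_o^{-1}}{1+m_nR_2}.\tag{5}$$
In their notation, $R_2=F_{\gamma_{opt}}L$ and $R_1=E_{\gamma_{opt}}R_2$. As in [1], this formula is our starting point. We use only that $R_1$ and $R_2$ are real rational functions.

### 4.1. Unstable pole-zero cancellations

Let $G(s)=\sum_{i=1}^vG_i(s)e^{-h_is}$, with proper rational $G_i$ and $0\le h_1<\dots<h_v$. Let $G_0$ be rational and bi-proper, and let $\mathcal S$ be the set of common zeros of $G$ and $G_0$ in $\mathbb C_+$. Write $G_i/G_0=H_i+F_i$, where $F_i$ collects the partial fractions with poles in $\mathcal S$. Then
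$$\frac G{G_0}=H+F,\qquad H=\sum_iH_ie^{-h_is},\qquad F=\sum_iF_ie^{-h_is}.\tag{6}$$
No $H_i$ has a pole in $\mathcal S$, so $H$ contains no cancellation at these points.

**Proposition 2** (cf. [1, Proposition 2]). *Suppose that the cancellations are complete, that is, $G/G_0$ has no pole in $\mathcal S$. Then the impulse response $f$ of $F$ vanishes outside $[0,h_v]$.*

*Proof.* By definition $F$ has no pole outside $\mathcal S$, and $F=G/G_0-H$ has none in $\mathcal S$. So $F$ is entire.

The response $f$ is causal. For $t>h_v$ all the delays have elapsed, and $f$ is a linear combination of functions $t^ke^{zt}$. Hence the tail $t\mapsto f(t+h_v)$, $t>0$, has a strictly proper rational Laplace transform $T$. But
$$T(s)=e^{h_vs}\Big(F(s)-\int_0^{h_v}f(t)e^{-st}\,dt\Big)$$
for large $\operatorname{Re}s$, and the right side is entire. A strictly proper rational function without poles is zero, so the tail vanishes. ∎

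**Remark 3.** Completeness of the cancellations is used tacitly in [1]. It is necessary, because an FIR filter has an entire transfer function. Any other splitting into proper terms with the same separation of poles changes each $F_i$ by a constant. This only adds impulses at the times $h_i\in[0,h_v]$.

### 4.2. Structure of the controller

**Corollary 2.** *Let $P$ be as in Proposition 1, and let $C\not\equiv0$ have the form (5). Then*
$$C=\frac{H_n+F_n}{H_d+F_d},\tag{7}$$
*where $F_n,F_d$ are FIR filters and $H_n,H_d$ are finite sums of delayed, stable, proper rational functions. The numerator and denominator of (7) have no pole and no common zero in $\mathbb C_+$.*

*Proof.* By (3), $m_n=bq_n/g$ with $b$ rational, also after cancelling common factors. Thus $m_d/N_o=m_n/P=bq_d/g$, and
$$C=\frac{bR_1q_d}{g+bR_2q_n}=\frac AB,$$
where the exponential polynomials $A,B$ are obtained by clearing polynomial denominators. Since $A$ is a polynomial multiple of $q_d$, it has finitely many roots in $\mathbb C_+$.

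Let $d$ be the monic polynomial whose roots are the common roots of $A$ and $B$ in $\mathbb C_+$, each with the smaller of its two multiplicities. Put $k=\max(\deg A,\deg B)$. Apply Proposition 2 with
$$G_0=\frac{d}{(s+1)^{\deg d}},$$
first to $G=A/(s+1)^k$ and then to $G=B/(s+1)^k$. Both times $\mathcal S$ is the set of roots of $d$, the cancellations are complete, and the proper functions $H_i$ can have poles only at $-1$. The two quotients $G/G_0$ have ratio $C$. By the choice of $d$, they have no pole and no common zero in $\mathbb C_+$. ∎

## 5. Examples

**Example 1 (incommensurate delays).** Let
$$P(s)=\frac{1+e^{-s}+3e^{-\sqrt2s}}{s-1},\qquad \bar q_n(s)=-\big(3+e^{-(\sqrt2-1)s}+e^{-\sqrt2s}\big).$$
The constant term of $\bar q_n$ dominates the other two on some half plane $\operatorname{Re}s>-\varepsilon$. Hence Assumption 1 and $C_2$ hold, with $m_g=1$. Proposition 1 gives the coprime factors
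$$m_n=\frac{q_n}{\bar q_n},\qquad m_d=\frac{s-1}{s+1},\qquad N_o=\frac{\bar q_n}{s+1}.$$

**Example 2 (a double cancellation).** The functions
$$G(s)=\frac{s-2+e^{1-s}}{(s+1)^2},\qquad G_0(s)=\frac{(s-1)^2}{(s+1)^2}$$
both have a double zero at $s=1$. In (6), $H=0$ and
$$F(s)=\frac{s-2+e^{1-s}}{(s-1)^2}=\int_0^1(1-t)e^{t}e^{-st}\,dt.$$
The impulse response is $(1-t)e^t$ on $[0,1]$ and zero afterwards.

## 6. Concluding remarks

Under Assumptions 1 and 2, the factorization of [1] follows from the estimate (2) and the maximum principle. The FIR property of a complete cancellation follows because a strictly proper entire rational function is zero. Neither proof needs commensurate delays or simple roots.

Like [1, Proposition 1], Proposition 1 gives sufficient conditions. They are not necessary, as the product construction in [6, Section 5] shows. For instance, $(1+2e^{-s})(2+e^{-s})$ satisfies neither $C_1$ nor $C_2$, yet it is the product of the inner function $(1+2e^{-s})/(2+e^{-s})$ and the outer function $(2+e^{-s})^2$.
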